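# The Computational Price of Universal Adaptability: Tight Bounds for Logistic Propensity Scores

Claude

*Autonomous unpublished manuscript*

Kim, Kern, Goldwasser, Kreuter and Reingold (1) showed that one multi-calibrated predictor, trained on source data alone, can replace propensity scoring on every target. Their method takes an auditor for the propensity odds as a subroutine. For logistic propensity scores they offer only a first-order approximation to this auditor. We determine what target independence costs in the logistic model, for arbitrary covariate distributions and arbitrary outcomes.

With $d$ covariates and polynomially bounded parameters, propensity scoring takes polynomial time. We show that universal adaptability has statistical query complexity $d^{\Theta(\sqrt d)}$. This paper includes:

- an algorithm running in time $d^{O(\sqrt d)}$, where exhaustive auditing takes $d^{\Theta(d)}$;
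- a matching lower bound for every target-independent statistical query method;
- a $2^{\Omega(\sqrt d)}$ lower bound for general training algorithms, assuming exponential hardness of Learning with Errors.

## 1. Universal Adaptability under Logistic Shift: Formal Analysis

We begin with the setting, which follows (1). Covariates $X$ lie in $\mathcal X=[-1,1]^d$ and outcomes $Y$ lie in $\{0,1\}$. The source distribution $\mathcal D_s$ is arbitrary, with covariate marginal $\mathcal U_s$. A target $\mathcal D_t$ has the same law of $Y$ given $X$, and its marginal $\mathcal U_t$ has a density $c_t$ with respect to $\mathcal U_s$. We write

$$\mu_t^*=\mathbb E_{\mathcal D_t}[Y],\qquad \mu_t(\tilde p)=\mathbb E_{\mathcal U_t}[\tilde p(X)]$$

for the target mean and for its estimate from a predictor $\tilde p$. For a function $g$ on $\mathcal X$, let $\|g\|=\mathbb E_{\mathcal U_s}|g(X)|$. Throughout, $R\ge2$, $B\ge 2$ and $0<\varepsilon,\delta\le 1/2$. Our upper bounds count real arithmetic operations, including exponentials.

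**Definition 1.1** (Logistic Shift). For $w\in[-R,R]^d$, the target $\mathcal D_w$, with marginal $\mathcal U_w$, is given by the density ratio

$$c_w(x)=\frac{e^{\langle w,x\rangle}}{\mathbb E_{\mathcal U_s}[e^{\langle w,X\rangle}]}.$$

Its *overlap error* is $\tau_B(w)=\Pr_{\mathcal U_w}[c_w(X)>B]$. Its *misspecification error* for a target $\mathcal D_t$ is $\Delta_t(w)=\|c_t-c_w\|$.

These are exactly the targets whose propensity score $1/(1+c_w)$ is logistic with slopes bounded by $R$. The overlap error bounds the bias from trimming the weights at $B$. It is zero when $c_w\le B$.

**Definition 1.2** (Multi-Calibration (1–3)). Let $\mathcal F$ be a collection of tests $f:\mathcal X\times[0,1]\to[0,1]$. A predictor $\tilde p:\mathcal X\to[0,1]$ is $(\mathcal F,\alpha)$-multi-calibrated over $\mathcal D$ if, for every $f\in\mathcal F$,

$$\big|\mathbb E_{\mathcal D}[f(X,\tilde p(X))\,(Y-\tilde p(X))]\big|\le\alpha .$$

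The boosting algorithms in (1–3) are driven by averages of this kind. The statistical query (SQ) model (4) describes such access to the outcomes.

**Definition 1.3** (Target-Independent SQ Method). A method of *cost* $T$ knows $\mathcal U_s$ and has unlimited computation. It adaptively asks at most $T$ queries $\zeta:\mathcal X\times\{0,1\}\to[-1,1]$. An oracle answers each with a number within $1/T$ of $\mathbb E_{\mathcal D_s}[\zeta(X,Y)]$. After its last query, the method is given $\mathcal U_t$ and outputs an estimate of $\mu_t^*$.

### A. Propensity scoring in polynomial time.

Our benchmark is inverse propensity score weighting (IPSW) with trimmed weights. The next guarantee is standard; see (5) for related results. We include the argument to show the dependence on $R$.

**Proposition 1.4.** Given unlabeled samples from $\mathcal U_w$, trimmed IPSW estimates $\mu_w^*$ within $\varepsilon+\tau_B(w)$, with probability $0.9$, in time $\mathrm{poly}(d,B,1/\varepsilon,\ln R)$.

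*Proof.* Draw $n$ points from the equal mixture of $\mathcal U_s$ and $\mathcal U_w$, labeled by membership. The score $\sigma=1/(1+c_w)$ has slopes in $[-R,R]$ and intercept in $[-dR,dR]$. Maximize the concave log-likelihood over this box to within $1$. Round the result to a fixed $1/n$-net in the $\ell_1$ norm, which loses at most $1$ more, and call the fitted score $\hat\sigma$.

For a fixed score $\sigma'$, the square root of the likelihood ratio against $\sigma$ has mean at most $\exp(-n\,\mathbb E(\sigma'-\sigma)^2/2)$. Markov's inequality and a union bound over the net give $\mathbb E(\hat\sigma-\sigma)^2=O(d\ln(dRn)/n)$ with probability $0.95$.

The map $\sigma\mapsto\min\{B,(1-\sigma)/\sigma\}$ is $(1+B)^2$-Lipschitz. So for polynomial $n$, the trimmed weights $\hat c$ satisfy $\|\hat c-\min\{B,c_w\}\|\le\varepsilon/2$. It remains to estimate the single average $\mathbb E_{\mathcal D_s}[\hat c(X)Y]$ within $\varepsilon/2$. ∎

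### B. The price of target independence.

We now state the main results. The first covers both estimation and prediction.

**Theorem 1.5.** Let $\mathcal F$ be a finite collection of tests that contains the constant $1$, each evaluable in unit time. There is an algorithm that uses only source data, runs in time

$$\exp\Big(O\Big(\sqrt{d\,\ln(dR)\,\ln(B/\varepsilon)}+\ln(B/\varepsilon)\Big)\Big)\cdot\mathrm{poly}\big(|\mathcal F|,\ln(1/\delta)\big),$$

and returns a predictor $\tilde p:\mathcal X\to[0,1]$ that can be evaluated in the same time. With probability $1-\delta$, simultaneously for all targets, $\tilde p$ is $(\mathcal F,\beta_t)$-multi-calibrated over $\mathcal D_t$, where

$$\beta_t=\varepsilon+\inf_{w\in[-R,R]^d}\{\Delta_t(w)+\tau_B(w)\}.$$

In particular, $|\mu_t(\tilde p)-\mu_t^*|\le\beta_t$. The algorithm is a target-independent SQ method whose cost obeys the same bound.

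The exponent is optimal up to a constant factor.

**Theorem 1.6.** There is a constant $\kappa>0$ such that the following holds for all sufficiently large $d$, all $R\ge d^8$ and all $R\le B\le R^{d/2}$. Consider any target-independent SQ method of cost at most

$$\exp\big(\kappa\sqrt{d\,\ln R\,\ln B}\big).$$

There are a source, an oracle and a logistic shift with $c_w\le B$ on which the method has error at least $0.49$ with probability at least $0.45$.

For general algorithms we use the decision version of Learning with Errors (LWE) (6). The task is to distinguish uniform samples from $\mathbb Z_q^n$ from samples $(a,\langle a,s\rangle+e \bmod q)$, where $a\in\mathbb Z_q^{n-1}$ is uniform and $s$ is a fixed secret. We require only that $q\ge100$ and $\Pr[|e|\le q/100]\ge0.9$.

**Theorem 1.7.** Let $d=2n^2$, $B=4nq^2$ and $R=2nq^4\ln(100B)$. Suppose an algorithm runs in time $T$ on source samples and returns $\tilde p:\mathcal X\to[-T,T]$, evaluable in time $T$. Suppose that for every source and every logistic shift with $c_w\le B$,

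$$\big|\mathbb E[\mu_w(\tilde p)]-\mu_w^*\big|\le 1/4,$$

where the expectation is over training. Then LWE can be solved in time $\mathrm{poly}(T,n,q)$.

For suitable $q=\mathrm{poly}(n)$ and Gaussian noise, a polynomial $T$ would give efficient quantum algorithms for worst-case lattice problems (6). If LWE with polynomial modulus needs time $2^{\Omega(n)}$, then $T\ge2^{\Omega(\sqrt d)}$.

To interpret these results, fix a small constant $\varepsilon$ and take $R,B$ as in Theorem 1.6.

| Method | Logarithm of the cost |
|---|---|
| Propensity scoring for one target | $O(\ln B)$ |
| Auditing a net of all logistic shifts | $\Theta(d\ln R)$ |
| Best target-independent SQ method | $\Theta(\sqrt{d\ln R\cdot\ln B})$ |

The last entry is the geometric mean of the first two. For $R=B=d^8$, the cost is $d^{\Theta(\sqrt d)}$.

**Relation to earlier work.** Kim et al. (1) suggest auditing logistic odds by ridge regression, based on a first-order expansion that applies when $\langle w,x\rangle$ is small. Higher-order expansions do not settle the general case. Uniform approximation of $e^{-t}$ on $[0,dR]$ needs degree $\Omega(\sqrt{dR})$, which is $\Omega(d)$ once $R\ge d$.

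Auditing is an agnostic learning problem (2), and Casacuberta et al. (7) show that multi-accurate prediction is computationally equivalent to agnostic learning. Subexponential distribution-free agnostic learners are known for conjunctions (8, 9). For halfspaces on the Boolean cube, time $2^{O(d/\log\log d)}$ is known at fixed accuracy (10). Theorem 1.5 allows real covariates and remains subexponential at error $\exp(-d^{0.99})$ when $R$ and $B$ are polynomial. We know of no earlier $2^{o(d)}$ bound for logistic shifts in this generality.

The closest technique is that of Patel and Vempala (11), who follow Alman, Patel and Servedio (12). They learn polyhedra with a margin from noiseless labels in time $\exp(\tilde O(\sqrt d))$. They cut out a convex set of halfspaces with a large sample, guess a few more examples, and compare volumes. Lemma 2.3 is a version of that argument. It gives a weak hypothesis, which they boost using the labels. Our outcomes are arbitrary, so this route is closed to us. The new step is Lemma 2.4, which turns the volume bound into a linear representation of the unknown shift without using any labels.

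## 2. Auditing Logistic Shifts: Algorithm and Analysis

Theorem 1.5 follows from a structural fact. Over any source, all logistic shifts with good overlap lie close to the span of subexponentially many functions, and these functions can be found from unlabeled data. Set

$$D=d+1,\qquad b=\ln(2B/\varepsilon),\qquad \Lambda=100\big(D\ln(DR)+b\big),\qquad m=\big\lceil\sqrt{\Lambda b}\big\rceil .$$

The exponent in Theorem 1.5 is $\Theta(m)$.

**Theorem 2.1.** From samples of $\mathcal U_s$, in time $e^{O(m)}\ln(1/\delta)$, one can construct a list $\Phi$ of functions $\mathcal X\to[0,1]$, each evaluable in time $e^{O(m)}$, with the following property. With probability $1-\delta$, for every $w\in[-R,R]^d$ there are coefficients $\alpha_\varphi$ such that

$$\sum_{\varphi\in\Phi}|\alpha_\varphi|\le e^{O(m)},\qquad \Big\|c_w-\sum_{\varphi\in\Phi}\alpha_\varphi\varphi\Big\|\le\varepsilon+\tau_B(w).$$

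The idea is as follows. A density ratio is rarely large, so its negative logarithm, plus a constant, is nonnegative on a large sample. The affine functions that are nonnegative on the sample form a cone. Translating a random member $\ell$ of the cone by a fixed member $v$ multiplies the average of $e^{-\ell(x)}$ by $e^{-v(x)}$. Hence $e^{-v}$ is a ratio of two averages, and we arrange that both can be estimated from one list of random exponentials.

### A. The feature construction.

We use the further parameters

$$k=\big\lceil\sqrt{\Lambda/b}\big\rceil,\qquad M=\big\lfloor m^2/(2b)\big\rfloor,\qquad \theta=e^{-m},\qquad \eta=e^{-7m},\qquad S=\lceil e^{48m}\rceil .$$

Since $2<b\le\Lambda/100$ and $D\le\Lambda/100$, we have

$$20<10b\le m\le\Lambda/9,\qquad km\ge\Lambda,\qquad kb\le1.1m,\qquad \frac mM\le\frac{3b}m<1,\qquad D\le \frac{m^2}{200}. \tag{2.1}$$

Identify $\ell=(\ell_0,\dots,\ell_d)\in\mathbb R^D$ with the affine function $\ell(x)=\ell_0+\sum_{a=1}^d\ell_ax_a$. Write $|\ell|_1$ for the sum of the absolute values of its coefficients, and define

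$$g_\ell(x)=e^{-\ell(x)}\,\mathbf 1\{\ell(x)\ge0\}\in[0,1].$$

Let $K\subseteq\mathbb R^D$ be a convex cone containing every $\ell$ that is nonnegative on $\mathcal X$, and let $x^{(1)},\dots,x^{(k)}\in\mathcal X$. For $0\le j\le k$, put

$$F_j(\ell)=\mathbf 1\{\ell\in K\}\,e^{-|\ell|_1/(\Lambda R)}\prod_{i=1}^jg_\ell(x^{(i)}),\qquad Z_j=\int F_j(\ell)\,d\ell .$$

Let $\pi_j$ be the distribution with density $F_j/Z_j$, and let $h_j(x)=\mathbb E_{\ell\sim\pi_j}[g_\ell(x)]$.

---

**Algorithm 1** One trial of the feature construction

**Given:** sample access to $\mathcal U_s$.

**Returns:** a list of functions $\mathcal X\to[0,1]$.

1. Draw $\lceil e^{9m}\rceil$ points. Let $K$ be the cone of affine functions that are nonnegative on all of them.
2. Draw fresh points $x^{(1)},\dots,x^{(k)}$.
3. For each $j=0,\dots,k-1$, draw $\ell^{(1)},\dots,\ell^{(S)}$ independently from $\pi_j$. Set $\hat h=\frac1S\sum_{s=1}^Sg_{\ell^{(s)}}$, and add to the list the functions

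$$\varphi_s=\frac{\theta\, g_{\ell^{(s)}}}{\max\{\hat h,\theta\}},\qquad s=1,\dots,S.$$

---

**Volume bounds.** Clearly $Z_0\le(2\Lambda R)^D$. Consider the box where $\ell_0\in[1/k,2/k]$ and $|\ell_a|\le1/(kD)$ for $a\ge1$. Its members satisfy $0\le\ell(x)\le3/k$ on $\mathcal X$, so $F_j\ge e^{-4}$ on the box. Hence $Z_j\ge e^{-4}(kD)^{-D}$. Using $2k\le\Lambda$, we obtain

$$\ln\frac{Z_0}{Z_j}\le\ln\frac{(2\Lambda R)^D}{Z_j}\le4+2D\ln\Lambda+D\ln(DR)\le\Lambda. \tag{2.2}$$

The last step uses $D\ln\Lambda\le D\ln(100D)+\Lambda/100\le0.07\Lambda$.

**Sampling.** We use the standard rounding and sampling algorithms for log-concave densities (13). They take an evaluation oracle for the unnormalized density, a ball of radius $r_1$ on which it is within a constant factor of its maximum, and a radius $r_2$ that contains all but $\gamma/2$ of the mass. They sample within total variation distance $\gamma$ in time $\mathrm{poly}(D,1/\gamma,\ln(r_2/r_1))$.

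Each $F_j$ is log-concave and at most $1$, and the box supplies the ball. By (2.2), $\pi_j\{|\ell|_1>r\}\le2^De^{\Lambda-r/(2\Lambda R)}$. So for $\gamma=1/(4S)$ we can take $r_2=O(\Lambda^2R)$. A trial therefore runs in time $e^{O(m)}$.

### B. Strong shifts from mild shifts.

Until the last step of the proof, fix $w$ and write $c=c_w$. Define the affine functions

$$\ell_*(x)=10m+\ln\frac B{c(x)},\qquad v_i=\frac iM\,\ell_*\quad(0\le i\le m).$$

By (2.1), $|v_i|_1\le|\ell_*|_1\le11m+2dR\le\Lambda R$. We first express $c$ through the much milder weights $g_{v_i}$. The polynomial we use is the classical Chebyshev approximation to a monomial, in the random walk form given in (14). We also need its behavior outside $[-1,1]$.

**Lemma 2.2.** There are coefficients with $\sum_{i=0}^m|\beta_i|\le e^{5m}$ such that $\psi=\sum_i\beta_ig_{v_i}$ satisfies $|\psi-c|\le\varepsilon$ wherever $c\le B$, and $-\varepsilon\le\psi\le c$ wherever $c>B$.

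*Proof.* Let $T_i$ be the Chebyshev polynomials, and let $V$ be a sum of $M$ independent uniform signs. The recurrence $2uT_{|i|}(u)=T_{|i+1|}(u)+T_{|i-1|}(u)$ gives $u^M=\mathbb E[T_{|V|}(u)]$ for all real $u$. Define

$$P(u)=\mathbb E\big[T_{|V|}(u)\,\mathbf 1\{|V|\le m\}\big]=\sum_{i=0}^mP_iu^i .$$

The same recurrence gives $\sum_i|P_i|\le3^m$. For $0\le u\le1$ we have $|T_i(u)|\le1$, so Hoeffding's inequality gives

$$|P(u)-u^M|\le2e^{-m^2/(2M)}\le\varepsilon/B .$$

For $u>1$ every $T_i(u)$ is positive, so $0\le P(u)\le u^M$.

Set $\beta_i=BP_ie^{10mi/M}$. By (2.1), $\sum_i|\beta_i|\le B\,3^me^{30b}\le e^{5m}$. Where $\ell_*\ge0$, we have $\psi=BP(u)$ for $u=(c/B)^{1/M}$, and the claims follow. Where $\ell_*<0$, we have $c>B$ and $\psi=BP(0)\in[-\varepsilon,\varepsilon]$. ∎

### C. A few guesses make the denominator large.

Let $G=\{x:\varepsilon\le c(x)\le B\}$ and $E_j=\{x\in G:h_j(x)<\theta\}$. Call an index $j$ *good* if $x^{(1)},\dots,x^{(j)}\in G$ and $\mathcal U_w(E_j)\le\varepsilon$.

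**Lemma 2.3.** For every outcome of Step 1, some $j<k$ is good with probability at least $e^{-1.1m}$ over Step 2.

*Proof.* Let $A_j$ be the event that some $i<j$ is good, or that $x^{(i+1)}\in E_i$ for all $i<j$. The event $A_0$ always holds.

Condition on $x^{(1)},\dots,x^{(j)}$ for which $A_j$ holds. If some $i\le j$ is good, then $A_{j+1}$ holds. Otherwise all $j$ points lie in $G$ and $\mathcal U_w(E_j)>\varepsilon$. Since $c\le B$ on $E_j$, this gives $\mathcal U_s(E_j)\ge\varepsilon/B$, so $A_{j+1}$ holds with probability at least $\varepsilon/B$. Therefore

$$\Pr[A_k]\ge(\varepsilon/B)^k\ge e^{-kb}\ge e^{-1.1m}.$$

Finally, $Z_{i+1}=Z_i\,h_i(x^{(i+1)})$. If $x^{(i+1)}\in E_i$ for all $i<k$, then $Z_k<e^{-km}Z_0\le e^{-\Lambda}Z_0$, which contradicts (2.2). So on $A_k$, some index is good. ∎

### D. Translation inside the cone.

Call $K$ *valid* if $\ell_*\in K$ and $\Pr_{\mathcal U_s}[\ell(X)<0]\le\eta$ for every $\ell\in K$.

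Step 1 produces a valid cone with probability at least $1/2$. Indeed, $\mathbb E_{\mathcal U_s}[c]=1$, so Markov's inequality gives $\Pr[\ell_*(X)<0]\le e^{-10m}/2$. Thus $\ell_*\notin K$ with probability at most $e^{-m}$. Halfspaces have VC dimension $D$. By (15), with probability at least $3/4$, a sample of size $(8D/\eta)\log_2(13/\eta)$ meets every halfspace of mass greater than $\eta$. By (2.1), this size is at most $m^3e^{7m}\le e^{9m}$.

**Lemma 2.4.** Suppose $K$ is valid and $j$ is good. For each $0\le i\le m$ there is a function $a_i:\mathbb R^D\to[0,e^{34m}]$ with $\mathbb E_{\pi_j}[a_i]=1$ and

$$\big\|\mathbb E_{\ell\sim\pi_j}[a_i(\ell)\,g_\ell]-g_{v_i}h_j\big\|\le2\eta .$$

*Proof.* Write $v=v_i$, which lies in $K$. On $G$ we have $0\le\ell_*\le10m+b$. Hence $v$ is nonnegative at $x^{(1)},\dots,x^{(j)}$, and by (2.1),

$$\sum_{r=1}^jv(x^{(r)})\le k\cdot\frac{3b}m\cdot10.1m\le33.4m .$$

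The cone $K$ is closed under addition, $g_{\ell+v}\ge g_\ell g_v$ pointwise, and $|v|_1\le\Lambda R$. It follows that for every $\ell$,

$$F_j(\ell+v)\ge e^{-1-33.4m}F_j(\ell)\ge e^{-34m}F_j(\ell).$$

So for $\ell\sim\pi_j$, the law of $\ell+v$ has a density $a_i\le e^{34m}$ with respect to $\pi_j$. Consequently,

$$\mathbb E_{\pi_j}[a_i(\ell)\,g_\ell(x)]=\mathbb E_{\pi_j}[g_{\ell+v}(x)].$$

For each $\ell\in K$, we have $g_{\ell+v}(x)=g_\ell(x)g_v(x)$ unless $\ell(x)<0$ or $v(x)<0$. By validity, these exceptions have source mass at most $2\eta$. Both sides lie in $[0,1]$, so averaging over $\ell$ proves the lemma. ∎

### E. Proof of the structural theorem.

*Proof of Theorem 2.1.* Condition on Steps 1 and 2 producing a valid cone and a good index $j$, and write $h=h_j$. Suppose for now that the draws from $\pi_j$ are exact. Define

$$\hat A_i=\frac1S\sum_{s=1}^Sa_i(\ell^{(s)})\,g_{\ell^{(s)}},\qquad \tilde c=\frac{\sum_i\beta_i\hat A_i}{\max\{\hat h,\theta\}},\qquad \omega=\frac{\hat h}{\max\{\hat h,\theta\}} .$$

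The function $\tilde c$ is a linear combination of the $\varphi_s$. The absolute values of its coefficients sum to at most $\theta^{-1}e^{5m}e^{34m}=e^{40m}$. We compare $\tilde c$ with $\omega\psi$, and then $\omega\psi$ with $c$.

Since $\mathbb E_{\pi_j}[a_i^2]\le e^{34m}$, both $\hat A_i(x)$ and $\hat h(x)$ have standard deviation at most $\sqrt{e^{34m}/S}\le\eta$ at every $x$. With Lemma 2.4, this gives $\mathbb E\|\hat A_i-g_{v_i}\hat h\|\le4\eta$. Hence

$$\mathbb E\|\tilde c-\omega\psi\|\le\theta^{-1}e^{5m}\cdot4\eta=4e^{-m}.$$

Next, $0\le\omega\le1$, so Lemma 2.2 gives the pointwise bound

$$|c-\omega\psi|\le\varepsilon+c\,\mathbf 1\{c>B\}+(1-\omega)\,c\,\mathbf 1\{c\le B\}.$$

Also $1-\omega\le\mathbf 1\{h<\theta\}+|\hat h-h|/\theta$. The region where $c<\varepsilon$ has target mass at most $\varepsilon$, and so does $E_j$. Integrating,

$$\|c-\tilde c\|\le3\varepsilon+\tau_B(w)+\xi,\qquad\text{where}\quad \xi=\|\tilde c-\omega\psi\|+\frac B\theta\|\hat h-h\| .$$

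We have $\mathbb E[\xi]\le5e^{-m}$ and $\varepsilon\ge e^{-m/10}$, so $\Pr[\xi>\varepsilon]\le1/4$. Approximate sampling adds at most $S\gamma=1/4$ to this probability. Altogether, with probability at least $\frac12\cdot e^{-1.1m}\cdot\frac12\ge e^{-2m}$, one trial represents $c_w$ within $4\varepsilon+\tau_B(w)$.

It remains to treat all $w$ at once. Let $\mathcal N$ be an $\varepsilon/4$-net of $[-R,R]^d$ in the $\ell_1$ norm, of size at most $(5dR/\varepsilon)^d$. Let $\Phi$ be the union of $\lceil e^{2m}\ln(|\mathcal N|/\delta)\rceil$ independent trials. With probability $1-\delta$, every point of $\mathcal N$ has a successful trial.

If $w'\in\mathcal N$ is nearest to $w$, then $c_{w'}/c_w\in[e^{-\varepsilon/2},e^{\varepsilon/2}]$. Hence $\|c_w-c_{w'}\|\le\varepsilon$ and $\tau_B(w')\le\tau_{B/2}(w)+\varepsilon$. Every $c_w$ is therefore represented within $6\varepsilon+\tau_{B/2}(w)$. Running the construction with $(\varepsilon/6,2B)$ in place of $(\varepsilon,B)$ changes $m$ by a constant factor and proves the theorem. ∎

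### F. From features to universal adaptability.

*Proof of Theorem 1.5.* Apply Theorem 2.1 with $\varepsilon/2$ and $\delta/2$. Let $W=e^{O(m)}$ be its bound on the coefficients, and set $\alpha=\varepsilon/(2W)$. We run the boosting procedure of (2) on the tests $\varphi\cdot f$, for $\varphi\in\Phi$ and $f\in\mathcal F$.

Start from $p\equiv1/2$. In each round, estimate every average

$$\mathbb E_{\mathcal D_s}[\varphi(X)f(X,p(X))(Y-p(X))]$$

within $\alpha/4$. If some estimate exceeds $3\alpha/4$ in absolute value, add $\pm\frac\alpha2\varphi(x)f(x,p(x))$ to $p(x)$, with the sign of the estimate, and clip to $[0,1]$. Otherwise return $\tilde p=p$.

Each update lowers $\mathbb E(Y-p(X))^2$ by at least $\alpha^2/4$, so there are at most $\alpha^{-2}$ updates. On return, all the averages are at most $\alpha$ in absolute value. The estimates are statistical queries. By Hoeffding's inequality, fresh samples answer all of them with probability $1-\delta/2$ within the stated time.

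Now fix a target, a vector $w$ and a test $f$. Put $r=f(X,\tilde p(X))(Y-\tilde p(X))$, so that $|r|\le1$. Then

$$|\mathbb E_{\mathcal D_t}[r]|=|\mathbb E_{\mathcal D_s}[c_t\,r]|\le\|c_t-c_w\|+\Big\|c_w-\sum_\varphi\alpha_\varphi\varphi\Big\|+W\alpha\le\Delta_t(w)+\tau_B(w)+\varepsilon. \qquad ∎$$

## 3. Limits of Target-Independent Inference

Our hard instances use logistic scores with pairwise interactions, one of the shift models in the experiments of (1). Low-degree liftings have been used in a similar way to prove hardness for intersections of halfspaces (16, 17).

### A. Conditioning as a logistic shift.

Let $z=(z^1,\dots,z^r)$ be random, with blocks $z^j\in\{0,\dots,q-1\}^n$. Let the covariates consist of all $z^j_a/q$ and all $z^j_az^j_{a'}/q^2$. There are at most $2rn^2$ of them, and we pad with zeros when needed.

**Lemma 3.1.** Let $s^1,\dots,s^r\in\{-q,\dots,q\}^n$ and $t_1,\dots,t_r\in\mathbb Z$. Suppose the event $E=\{\langle s^j,z^j\rangle=t_j\text{ for all }j\}$ has source probability at least $1/B_0$, and put $\lambda=\ln(100B_0)$. Then there is a logistic shift with $\|w\|_\infty\le2\lambda nq^4$ such that $c_w\le B_0$ on the support of the source, $c_w$ is constant on $E$, and $\mathcal U_w(E)\ge0.99$.

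*Proof.* Use the weight

$$\exp\Big(-\lambda\sum_{j=1}^r\big(\langle s^j,z^j\rangle-t_j\big)^2\Big).$$

Its exponent is affine in the covariates. Since $|t_j|\le nq^2$, the slopes are at most $2\lambda nq^4$ in absolute value. The weight equals $1$ on $E$ and is at most $1/(100B_0)$ elsewhere. Its mean is at least $1/B_0$, and the claims follow. ∎

### B. Proof of the statistical query lower bound.

We combine Lemma 3.1 with the Fourier argument of Blum et al. (18).

*Proof of Theorem 1.6.* Set

$$q=\lfloor R^{1/8}\rfloor,\qquad r=\Big\lfloor\frac{\ln B}{\ln R}\Big\rfloor,\qquad n=\Big\lfloor\sqrt{d/(2r)}\Big\rfloor .$$

Then $r,n\ge1$ and $2rn^2\le d\le q$. Let $z$ be uniform. For $s\in\{0,\dots,q-1\}^{rn}$ and $\nu\in\{\pm1\}$, define a source by

$$\mathbb E[Y\mid z]=\frac{1+\nu\cos(2\pi\langle s,z\rangle/q)}2 .$$

We first choose a target for each $s$. The integer $\langle s^j,z^j\rangle$ is divisible by $q$ with probability at least $1/q$, and its range contains at most $nq$ multiples of $q$. So some multiple $t_j$ has probability at least $1/(nq^2)$. The blocks are independent, so Lemma 3.1 applies with $B_0=(nq^2)^r\le R^r\le B$. The slopes are at most

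$$2rn(5+3\ln q)q^4\le(5+3\ln q)q^5\le q^8\le R .$$

The resulting marginal $\mathcal U_w$ depends on $s$ but not on $\nu$. The cosine equals $1$ on $E$. Hence $\mu_w^*\ge0.99$ if $\nu=1$, and $\mu_w^*\le0.01$ if $\nu=-1$.

Next we choose the oracle. The *null answer* to a query $\zeta$ is its mean when $Y$ is an independent fair coin. The true mean differs from it by

$$\nu\,\mathbb E\big[\zeta'(z)\cos(2\pi\langle s,z\rangle/q)\big],\qquad\text{where}\quad\zeta'(z)=\tfrac12\big(\zeta(x,1)-\zeta(x,0)\big)\in[-1,1].$$

By Parseval's identity on $\mathbb Z_q^{rn}$, this exceeds $1/T$ in absolute value for at most $T^2$ choices of $s$. Let the oracle return the null answer whenever it is permitted, and the true mean otherwise.

Fix the coins of the method, and consider its run on null answers. For all but $T^3$ choices of $s$, this is the actual run under both signs $\nu$. For such $s$, the method gives the same estimate under both signs, so it errs by at least $0.49$ under one of them.

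If $T^3\le q^{rn}/10$, then for uniform $(s,\nu)$ the method fails with probability at least $0.45$. The same is then true for some fixed $(s,\nu)$. Finally,

$$\ln q^{rn}=\Omega\big(\sqrt{dr}\,\ln R\big)=\Omega\big(\sqrt{d\ln R\ln B}\big). \qquad ∎$$

**Good overlap does not remove the cost.** Add a covariate equal to $1$. Then, with probability $1/2$, replace the individual by $x=0$ with a fair coin as outcome. Give the origin weight $1$, and let the new covariate carry the constant term $-\lambda\sum_jt_j^2$, whose magnitude is at most $R$. The mean weight now lies in $[1/2,1]$, so $c_w\le2$ on the support. The two target means differ by at least $0.99/(2B_0)$. Thus the same lower bound holds for density ratios at most $2$ and error $1/(5B)$.

**The odds are easier to audit than the scores.** Take $x=z/q$ with $z$ uniform on $\{0,\dots,q-1\}^d$ and $q=d$, and keep the same outcome model. Choose a multiple $t$ of $q$ with $\Pr[\langle s,z\rangle=t]\ge d^{-3}$. On the support, the indicator of this event is within $0.01d^{-3}$ of a difference of two sigmoids with polynomially bounded coefficients. So no single predictor is multi-calibrated for all such sigmoids, at level $d^{-3}/5$, under both signs $\nu$. By the argument above, that task has SQ cost $d^{\Omega(d)}$. In particular, Theorem 1.5 cannot be obtained by auditing general sigmoids with statistical queries.

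### C. Beyond statistical queries: hardness from LWE.

We turn a target-independent learner into a test against random labels. Such tests are a standard route to hardness in agnostic learning (19), and our reduction is close in spirit to the equivalence in (7). It needs only a bound on the bias for each separate target.

*Proof of Theorem 1.7.* Build a source with $r=1$ as follows. Flip a fair coin $Y$. If $Y=1$, let $z$ be a fresh sample from the LWE challenge. If $Y=0$, let $z$ be uniform.

Train $\tilde p^+$ on samples $(X,Y)$, and independently train $\tilde p^-$ on samples $(X,1-Y)$. Put $H=\tilde p^+-\tilde p^-$, and let $\bar H(x)=\mathbb E[H(x)]$ be its mean over training.

If the challenge is uniform, then $(X,Y)$ and $(X,1-Y)$ have the same law. Hence $\bar H\equiv0$.

Now suppose the challenge has secret $s$. Define the integer $L=z_n-\sum_{a<n}s_az_a$, which takes at most $nq^2$ values. Let $I$ consist of the values within $q/100$ of a multiple of $q$. Then $\Pr[L\in I\mid Y=1]\ge0.9$ and $\Pr[L\in I\mid Y=0]\le0.03$. Therefore

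$$\sum_{t\in I}\big(\Pr[Y=1,L=t]-9\Pr[Y=0,L=t]\big)>\frac14 .$$

So some $t$ satisfies $\Pr[L=t]\ge1/B$ and $\Pr[Y=1\mid L=t]\ge0.9$. Lemma 3.1 gives a logistic shift with slopes at most $R$, with $c_w\le B$, and with target mean at least $0.89$. For the flipped labels, the target mean is at most $0.11$. The bias guarantee gives

$$\mathbb E_{\mathcal U_s}[c_w\bar H]\ge0.78-0.5>1/4 .$$

Since $\mathbb E_{\mathcal U_s}[c_w^2]\le B$, the Cauchy–Schwarz inequality gives $\mathbb E_{\mathcal U_s}[\bar H^2]\ge1/(16B)$.

To distinguish the two cases, train independent copies $H_1,H_2$ and draw a fresh $X$. The product $H_1(X)H_2(X)$ is bounded by $4T^2$ in absolute value and has mean $\mathbb E_{\mathcal U_s}[\bar H^2]$. Averaging $O(T^4B^2)$ independent repetitions solves LWE. ∎

**Scope of the results.** The constants in Section 2 are not optimized, and the algorithm is not meant as a practical procedure. The bounds match up to a constant in the exponent for SQ methods, in the range stated in Theorem 1.6. For general algorithms the lower bound is conditional, and with polynomial parameters its exponent is smaller by a factor of $\ln d$. We do not know whether the dependence on $R$ is necessary when $\ln R$ is much larger than $\ln(dB/\varepsilon)$.
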